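# A ONE-STEP CONTRACTION PROOF OF DERMAN'S THEOREM ON THE KIEFER-WOLFOWITZ PROCEDURE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Derman [3] proved that the one-dimensional Kiefer-Wolfowitz procedure, with the step sizes of Condition 3 below, is asymptotically normal when the regression function lies within quadratic bounds and is locally parabolic at its maximum, and the errors have bounded moments and a variance which is bounded away from zero and continuous at the maximum. A short, self-contained proof is given here. It consists in showing that each step of the procedure contracts a certain distance from the normal law, up to a negligible error. The hypotheses, Conditions 1 to 6, are implied by Derman's, and no moment beyond the third is needed. His mean square bounds are obtained on the way.

**2. Introduction.** For each real $x$ let $H(y\mid x)$ be a distribution function with mean $M(x)$, variance $\sigma^2(x)$ and absolute central moments $\beta^{(p)}(x)$. We assume throughout that $M$ increases strictly to the left of $\theta$ and decreases strictly to the right of it. The procedure of Kiefer and Wolfowitz [6] starts from a constant $Z_1$ and puts

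$$Z_{n+1}=Z_n+\frac{a_n}{c_n}(y_{2n}-y_{2n-1}).\tag{1}$$

Given the past, $y_{2n}$ and $y_{2n-1}$ are independent, with distributions $H(y\mid Z_n+c_n)$ and $H(y\mid Z_n-c_n)$ respectively. (The two distributions are interchanged in the description in [3]. The present order is the one used in its proofs.)

Derman, like Chung [2] and Burkholder [1], found the limit law by the method of moments. Sacks [11] solved the recursion and applied a central limit theorem for dependent summands. The proof closest to ours is that of Fabian [4], which Renlund [10] presents in detail in one dimension. In that presentation the process is first modified so that its random coefficients converge uniformly, and is then coupled to a linear process. The characteristic functions of the linear process are compared, by a contraction estimate and Chung's lemma, with an auxiliary sequence of functions. The limit of this sequence is identified by treating normal errors separately. The recent Wasserstein bounds of Haque, Wang, Zhang and Maguluri [5] and of Kong and Srikant [7] also pass through a linear process, and then use a normal approximation for weighted sums. These works reach situations, such as vector processes, which are not considered here.

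We keep Fabian's idea of applying Chung's lemma to a contracting error, but compare the nonlinear process directly with its limit law. The modification, the linear process, the auxiliary sequence and the separate normal case are then all unnecessary. Nor do we need almost sure convergence, characteristic functions, the moment convergence theorem or any central limit theorem. What remains is a triangle inequality with three terms, given in Lemma 2.

The devices used in that lemma are known. The exchange of one error for a normal variable is due to Lindeberg [8]. The distance is a variant of Zolotarev's metrics [12], and its use together with the self-decomposability of the normal law comes from the contraction method of Neininger and Rüschendorf [9]. Our contribution is the shortening of the proof which results from combining them.

We shall need the following form of Chung's lemma [2]. Its proof is included.

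LEMMA 1. *Let $a_n>0$, $a_n\to0$, $\sum a_n=\infty$, $\lambda_n\to\lambda>0$ and $\mu_n\to\mu$. If real numbers $x_n$ satisfy*

$$x_{n+1}\le(1-\lambda_na_n)x_n+\mu_na_n$$

*for all large $n$, then $\limsup x_n\le\mu/\lambda$. If they satisfy the opposite inequality, then $\liminf x_n\ge\mu/\lambda$.*

PROOF. Take $B>\mu/\lambda$. For large $n$ we have $\mu_n\le\lambda_nB$ and $0<\lambda_na_n<1$, so that $x_{n+1}-B\le(1-\lambda_na_n)(x_n-B)$. The product of the factors $1-\lambda_na_n$ tends to zero, whence $\limsup x_n\le B$. For the second assertion consider $-x_n$. ∎

**3. Mean Square Bounds.** For $x\ne\theta$ and $c>0$ define $k(x,c)$ by

$$M(x+c)-M(x-c)=-c\,k(x,c)\,(x-\theta).\tag{2}$$

The first three conditions are those of [3].

CONDITION 1. *For some $C_0>0$, we have $0<K_1\le k(x,c)\le K_2<\infty$ whenever $x\ne\theta$ and $0<c<C_0$.*

CONDITION 2. *For all $x$, $0<M_1\le\sigma^2(x)\le M_2<\infty$.*

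CONDITION 3. *$a_n=n^{\epsilon-1}$ and $c_n=n^{\eta-1/2}$, where $0<\epsilon<\eta$ and $\eta+\epsilon<\frac12$.*

Two remarks take care of the point $x=\theta$ and of the first few steps. The left side of (2) is monotone on $|x-\theta|<c$, and for $c<C_0$ it tends to zero as $x\to\theta$ from either side. Hence it vanishes at $\theta$, and (2) holds there with $k(\theta,c)$ chosen at will in $[K_1,K_2]$. Also, cutting $[x-c,x+c]$ into short intervals gives $|M(x+c)-M(x-c)|\le cK_2(|x-\theta|+c)$ for every $c>0$. By (1), therefore, each $Z_n$ has a finite moment of order $p\ge1$ if $\beta^{(p)}$ is bounded.

From now on $n$ is so large that $c_n<C_0$ and $2K_2a_n<1$. Every term written $o(\cdot)$ has a nonrandom bound of that order. Put

$$U_n=n^{\eta-\epsilon/2}(Z_n-\theta),\qquad k_n=k(Z_n,c_n),\qquad q_n=(1+1/n)^{\eta-\epsilon/2}=1+o(a_n).$$

Since $n^{\eta-\epsilon/2}a_n/c_n=\sqrt{a_n}$, equations (1) and (2) give

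$$U_{n+1}=A_nU_n+\sqrt{a_n}\,\xi_n,\qquad A_n=q_n(1-a_nk_n)=1-a_nk_n+o(a_n),\tag{3}$$

where $\xi_n=q_n\{[y_{2n}-M(Z_n+c_n)]-[y_{2n-1}-M(Z_n-c_n)]\}$. Both $A_n$ and $U_n$ are functions of $Z_n$, and

$$E(\xi_n\mid Z_n)=0,\qquad v_n:=E(\xi_n^2\mid Z_n)=q_n^2\,[\sigma^2(Z_n+c_n)+\sigma^2(Z_n-c_n)].\tag{4}$$

THEOREM 1. *Under Conditions 1, 2 and 3,*

$$M_1/K_2\le\liminf EU_n^2\le\limsup EU_n^2\le M_2/K_1.$$

*In particular $Z_n\to\theta$ in probability.*

PROOF. By (3) and (4), $EU_{n+1}^2=E(A_n^2U_n^2)+a_nEv_n$. Here $A_n^2=1-2a_nk_n+o(a_n)$ with $K_1\le k_n\le K_2$, and $2M_1q_n^2\le v_n\le2M_2q_n^2$. The two parts of Lemma 1 give the two bounds. ∎

**4. Asymptotic Normality.** Three more conditions are required.

CONDITION 4. *$\beta^{(3)}(x)$ is bounded.*

CONDITION 5. *The variance $\sigma^2(x)$ tends to $\sigma^2(\theta)$ as $x\to\theta$.*

CONDITION 6. *$k(x,c)$ tends to a limit $K'$ as $x\to\theta$, $x\ne\theta$, and $c\downarrow0$ jointly.*

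Then $K_1\le K'\le K_2$, and we choose $k(\theta,c)=K'$. For example, $K'=4\gamma$ when $M(x)=\alpha-\gamma(x-\theta)^2$.

Condition 5 is Derman's. His Condition 4 bounds every $\beta^{(p)}$. His Condition 6 requires $K_1\le k(x,c)\le K_2$ together with $|k(x,c)-K'|\le W|x-\theta|^\delta$ near $\theta$, for some $W,\delta>0$, and so implies our Conditions 1 and 6. Thus Theorem 2 below contains Theorem 2 of [3].

Let $\mathcal F$ be the class of three times continuously differentiable functions $f$ on the line with $|f'|,|f''|,|f'''|\le1$. For integrable $X$ and $Y$ put

$$d(X,Y)=\sup_{f\in\mathcal F}|Ef(X)-Ef(Y)|.$$

This quantity depends only on the two laws, satisfies the triangle inequality, and is at most $E|X-Y|$. Let $G$ be normal with mean zero and variance $\sigma^2(\theta)/K'$.

LEMMA 2. *Under Conditions 1 to 6,*

$$d(U_{n+1},G)\le(1-K'a_n)\,d(U_n,G)+o(a_n).\tag{5}$$

PROOF. By Theorem 1, $Z_n\to\theta$ in probability. Since $k_n$ and $v_n$ are bounded, Conditions 5 and 6 give

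$$E(k_n-K')^2\to0,\qquad E|v_n-2\sigma^2(\theta)|\to0.\tag{6}$$

We now drop the subscript $n$. Let $N$ be normal with mean zero and variance $2\sigma^2(\theta)$, and take $N$, $G$ and the process to be independent. Put

$$r=\sqrt{1-2K'a}=1-K'a+o(a).$$

Adding variances shows that $rG+\sqrt a\,N$ has the same law as $G$. We go from $U_{n+1}$ to this variable by changing one symbol at a time:

$$AU+\sqrt a\,\xi,\qquad rU+\sqrt a\,\xi,\qquad rU+\sqrt a\,N,\qquad rG+\sqrt a\,N.$$

*From $A$ to $r$.* By (3), $A-r=a(K'-k)+o(a)$. The Schwarz inequality, (6) and Theorem 1 show that the first distance is at most

$$E|(A-r)U|\le\{E(A-r)^2\,EU^2\}^{1/2}=o(a).$$

*From $\xi$ to $N$.* For $f\in\mathcal F$, expand $f(rU+\sqrt a\,\xi)$ and $f(rU+\sqrt a\,N)$ to second order about $rU$, and take expectations given $Z_n$. The constant terms agree, and the linear terms vanish by (4). By (6) and Condition 4, the second distance is therefore at most

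$$\tfrac12\,a\,E|v-2\sigma^2(\theta)|+\tfrac16\,a^{3/2}\,(E|\xi|^3+E|N|^3)=o(a).$$

*From $U$ to $G$.* Since $0<r\le1$, the function $x\mapsto f(rx+h)/r$ belongs to $\mathcal F$ for every $f\in\mathcal F$ and every real $h$. Conditioning on $h=\sqrt a\,N$, we find that the third distance is at most $r\,d(U,G)$.

As $r\le1-K'a$, the sum of the three bounds gives (5). ∎

THEOREM 2. *Under Conditions 1 to 6, the law of $n^{\eta-\epsilon/2}(Z_n-\theta)$ tends to the normal law with mean $0$ and variance $\sigma^2(\theta)/K'$.*

PROOF. Lemmas 1 and 2 give $d(U_n,G)\to0$. For real $s<t$, some constant multiple $f$ of a member of $\mathcal F$ satisfies $1_{(-\infty,s]}\le f\le1_{(-\infty,t]}$. Since $Ef(U_n)\to Ef(G)$,

$$\limsup P(U_n\le s)\le P(G\le t),\qquad \liminf P(U_n\le t)\ge P(G\le s).$$

Let $t\downarrow s$ in the first inequality and $s\uparrow t$ in the second. ∎

This completes the proof of Derman's theorem. His argument also yields the convergence of all moments, formula (17) of [3]. Under his moment assumption this can be recovered as a consequence.

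COROLLARY. *If Conditions 1 to 6 hold and every $\beta^{(p)}$, $p=1,2,\dots$, is bounded, then $EU_n^m\to EG^m$ for each positive integer $m$.*

PROOF. Fix an even $p>m$. For large $n$, $0\le A_n\le1-K_1a_n/2$. Raise (3) to the power $p$ and condition on $Z_n$. The term linear in $\xi_n$ vanishes, and the conditional moments of $\xi_n$ are bounded. Hence, with constants $C$ and $C'$ independent of $n$,

$$E(U_{n+1}^p\mid Z_n)\le(1-\tfrac12K_1a_n)U_n^p+Ca_n(1+U_n^{p-2})\le(1-\tfrac14K_1a_n)U_n^p+C'a_n.$$

By Lemma 1, $EU_n^p$ is bounded. Thus $U_n^m$ is uniformly integrable, and the assertion follows from Theorem 2. ∎
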